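# The Price of Guaranteed Recall: Worst-Case LLM Calls versus Rounds in Featurized Semantic Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic join asks a large language model (LLM) which pairs of records match. Featurized-Decomposition Join (FDJ) saves calls by filtering pairs with a formula over cheap features, tuned so that a recall target $T$ is met with probability $1-\delta$. We ask how close any method can come to the cost of the best such filter. In our model the features are given, each call labels one pair, and only labeled pairs are returned.

Let $N$ be the number of pairs, and suppose the target allows at least $u$ matches to be missed. For filters with $s$ predicates over $f\ge s$ features, we show that with $k$ rounds of calls, the optimal worst-case number of extra calls is

$$\Theta\!\left(N\cdot\min\left\{1,\ \Big(\frac{s\ln 2f}{u}\Big)^{e_k}+\Big(\frac{\ln(1/\delta)}{u}\Big)^{1/3}\right\}\right),\qquad e_k=\frac{2^{k-1}-1}{2^k-1}.$$

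This holds for every fixed $k\ge3$, and for unlimited rounds with $e_\infty=1/2$. For $k=2$ it holds up to a factor $O(\ln^{1/3}u)$. We assume that $T\ge1/2$ and $\delta\le0.1$, that $u$ and $(1-T)N/u$ exceed a constant, and that $N$ and $f$ are polynomially bounded in $u$. In particular, joining two $n$-row tables can require $\Omega(n^{5/3})$ calls even when a filter of size $O(n)$ meets the target with no false positives. FDJ's two-round design can also be polynomially suboptimal in extra calls.

## 1 Introduction

Consider joining two collections of incident reports on the condition that they describe the same event. An LLM can judge any one pair, but judging all pairs is too expensive. Model cascades [2, 3] therefore discard pairs whose proxy score is poor. FDJ, due to Zeighami, Shankar and Parameswaran [1], replaces the single score by a *featurized decomposition*. This is a formula in conjunctive normal form (CNF) whose predicates put thresholds on feature distances, such as the gap between two dates. FDJ labels a sample, chooses a decomposition, and sends the surviving pairs to the LLM.

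The analysis in [1] determines how far the recall observed on the sample must exceed the target for the choice to be safe. It does not say how the resulting cost compares with that of the best decomposition, or whether another design could do better. The closest lower bounds that we know either leave out the cost of learning the filter [5] or concern auditing a fixed filter that misses nothing [6].

In this paper we determine the worst-case gap to the best decomposition, over all algorithms that label pairs and return the matches they find. The gap has two sources.

The first is *certification*. An algorithm that holds the right filter must still rule out that too many matches lie outside it. Labeling a fraction $p$ of the rejected pairs estimates their roughly $u$ matches to within $\sqrt{u/p}$, and also recovers $pu$ of them. The recovered matches cover the uncertainty only when $p\gtrsim u^{-1/3}$.

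The second is *search*. The algorithm must learn which pairs are worth labeling, and here the number of rounds matters. Labels bought to produce output can also improve the filter, but only if a later round can use them.

Table 1 shows the resulting tradeoff, where $d=s\ln 2f$ measures the complexity of the filters.

| Rounds | 2 (as in FDJ) | 3 | 4 | unlimited |
|---|---|---|---|---|
| Search term | $(d/u)^{1/3}$ | $(d/u)^{3/7}$ | $(d/u)^{7/15}$ | $(d/u)^{1/2}$ |
| It is at most $u^{-1/3}$ for $d$ up to | $1$ | $u^{2/9}$ | $u^{2/7}$ | $u^{1/3}$ |

*Table 1: The search term of Theorem 3.1, as a fraction of all pairs.*

**Contributions.** Under the conditions of Sections 2 and 3, we prove the following.

- Certification costs $\Omega(N\min\{1,(\ln(1/\delta)/u)^{1/3}\})$ extra calls, even with one binary feature and unlimited rounds.
- Search has a lower bound for every number of rounds $k\ge2$. A version of it applies even when only the thresholds of a fixed conjunction are unknown.
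- One algorithm matches both bounds. For $k\ge3$ the match is up to constant factors that do not depend on $T$.

## 2 Preliminaries

**Joins.** Let $U=\mathtt L\times\mathtt R$ be the set of pairs, $N=|U|$, and $Y\subseteq U$ the unknown set of *positive* (matching) pairs. Throughout, $T\in[1/2,1)$ and $\delta\in(0,0.1]$. We write $\varepsilon=1-T$ and $\ell=\ln(1/\delta)$. The *miss budget* is $w=\varepsilon|Y|$. A set *meets the target* if it omits at most $w$ positives.

**Decompositions.** A feature is a known function $\phi:U\to\mathbb R$, and a predicate is a test $\phi(x)\le\theta$. Given at most $f$ features, let $\mathcal H_s$ be the family of sets accepted by CNFs with at most $s$ predicates. Note that $U\in\mathcal H_s$. For a family $\mathcal H$, by default $\mathcal H_s$, define

$$\mathrm{OPT}=\min\{|H|: H\in\mathcal H,\ |Y\setminus H|\le w\}.$$

This is the cost of verifying the best decomposition when it is supplied for free. For $s=f=1$ it is the "optimal cascade" baseline of [1].

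As in the formal problem of [1], features may be arbitrary. Each one can be realized as a semantic distance. Embed $l$ as the $l$-th basis vector, and embed $r$ as $(-c\,\phi(l,r))_{l}$, padded with one coordinate to unit length, for a small $c>0$. The cosine distance is then $1+c\,\phi(l,r)$.

**Cost Model.** An algorithm sees all features and parameters. In each round it chooses a set of pairs, possibly at random, and then receives their labels. It returns the positives it has labeled, so its precision is 1. Its *cost* is the number of pairs labeled. Feature extraction and computation are free. We write $k=\infty$ when rounds are unlimited.

An algorithm is *valid* if, for every $Y$, its output meets the target with probability at least $1-\delta$. Once its candidate features and sample sizes are fixed, FDJ uses two rounds: one for its samples and one for verification.

**Problem Definition.** Algorithms also receive a number $u$. They must be valid for all $Y$, but their cost is judged only when $w\ge u$.

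**Definition 2.1.** The *optimal overhead* $\mathcal O_k$ is the infimum of all $x$ with the following property. For every set of at most $f$ features, some valid $k$-round algorithm has, for every $Y$ with $w\ge u$, cost at most $\mathrm{OPT}+xN$ with probability at least $1-\delta$.

Our lower bounds assume, for a sufficiently large absolute constant $C_0$, that

$$u\ge C_0\qquad\text{and}\qquad N\ge C_0\,u/\varepsilon. \tag{1}$$

The letters $c$ and $C$ denote positive absolute constants, and $x_+=\max\{x,0\}$.

## 3 Overview

### 3.1 Main Result

Let $e_k=(2^{k-1}-1)/(2^k-1)$ and $e_\infty=1/2$.

**Theorem 3.1.** *Assume (1), $1\le s\le f$, and $N,f\le u^b$. For $k\in\{3,4,\dots\}\cup\{\infty\}$,*

$$\mathcal O_k=\Theta\Big(\min\Big\{1,\ (s\ln(2f)/u)^{e_k}+(\ell/u)^{1/3}\Big\}\Big),$$

*with constants depending only on $k$ and $b$. For $k=2$ the lower bound holds as stated. The upper bound holds as stated if $f\ge u^{1/b}$, and otherwise with an extra factor $O(\ln^{1/3}u)$.*

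### 3.2 Challenges and Roadmap

A lower bound cannot treat exploration as wasted, because every positive that an algorithm sees counts toward its recall. Nor can it assume that the labeled pairs form a decomposition. An upper bound has to learn from labels collected by its own filters, without knowing OPT or $|Y|$. Its errors must scale with the miss budget, which may be far smaller than $|Y|$.

Sections 4 and 5 give the two lower bounds, Section 6 gives the algorithm, and Section 7 gives consequences. The proofs of the theorems and lemmas are in Appendix A.

## 4 The Cost of Certifying Recall

The first hard instance leaves nothing to search for. One feature accepts a *core* of pairs that are all positive. The other positives are scattered at random.

**Theorem 4.1.** *Assume (1). There is a binary feature, accepting a set $H$ with $|H|\le3u/\varepsilon$, for which the following holds. For every valid algorithm there is a $Y\supseteq H$ with $w\ge u$ such that $H$ meets the target and, with probability at least $1/2$,*

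$$\mathrm{cost}\ge|H|+cN\min\{1,(\ell/u)^{1/3}\}.$$

The proof compares this instance with one whose scattered positives are slightly denser. There, the core and a small sample together miss the target, and a small sample cannot tell the two instances apart.

## 5 The Cost of Finding a Decomposition

### 5.1 The Hard Instance

A *$g$-layout* partitions $U$ into a core, $g$ *blocks*, an ordered *reservoir*, and padding. A *selection* is the union of the core, any collection of blocks, and a prefix of the reservoir.

In our instance the core is positive and the padding is negative. The reservoir has a base density of positives, and a block may be slightly richer or poorer than this. The reservoir fixes an exchange rate between positives and calls, so each wrong decision about a block becomes extra cost.

**Theorem 5.1.** *Assume (1) and $k\ge2$. Let $\kappa=k$ if $k$ is finite and $\kappa=1$ if $k=\infty$, and let $C_0\kappa^4\le g\le u$. There is a $g$-layout for which the following holds. For every valid $k$-round algorithm there are a $Y$ with $w\ge u$ and a selection $H$ meeting the target such that, with probability at least $1/2$,*

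$$\mathrm{cost}\ge|H|+c\,\kappa^{-2}(g/u)^{e_k}N.$$

Each block draws the size of its density gap independently from $\kappa$ scales. In some round the algorithm must make a large commitment about the block, and at that moment one of the scales may still be undetectable.

### 5.2 Encoding Selections as Decompositions

**Lemma 5.2.** *For any $g$-layout:*

*(a) There are $g+1$ features such that every selection is accepted by their conjunction under suitable thresholds.*

*(b) If $f\ge\max\{s,4\}$ and $g\le\max\{1,\lfloor s/2\rfloor\}\cdot\lfloor\log_2(f/2)\rfloor$, there are at most $f$ features such that every selection lies in $\mathcal H_s$.*

## 6 A Matching Algorithm

**Theorem 6.1.** *Let $\mathcal H$ be any family of subsets of $U$ with $U\in\mathcal H$, and let $u\ge2$ and $k\ge2$. There is a valid $k$-round algorithm such that, whenever $w\ge u$, with probability at least $1-\delta$,*

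$$\mathrm{cost}\le\mathrm{OPT}+O\Big(\big(\ln|\mathcal H|/u\big)^{e_k}+(\ell/u)^{1/3}\Big)N.$$

*The constant depends only on $k$. For $k=\infty$ it is absolute, and $O(\log u)$ rounds are used.*

The algorithm splits the pairs into batches. It filters each batch with a mixture of decompositions and uses the labels to discard poor mixtures. A final uniform sample makes up any shortfall in recall. In this section and its proofs, $O(\cdot)$ may depend on $k$ when $k$ is finite.

### 6.1 Schedule

Let $\bar K=k$ if $k$ is finite, and $\bar K=1+\log_2u$ otherwise. Set

$$z=\ln|\mathcal H|+\ell+\ln(100\bar K),\qquad \eta=1/4000,\qquad C_1=4/\eta^2,\qquad A=C_1z/u.$$

We choose an accuracy $p$, a number of rounds $K$, and tolerances $\mu_j$.

- **Finite $k$.** Let $p=\sqrt{2k}\,A^{e_k}+(\ell/u)^{1/3}$, $K=k$, and $\mu_j=\max\{p,(A/p)^{1-2^{1-j}}\}$.
- **Unlimited rounds.** Let $p$ be the least power of two that is at least $\sqrt{3A}+(\ell/u)^{1/3}$. Let $K=1+\log_2(1/p)$ and $\mu_j=2^{1-j}$.

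If $p\ge1$, the algorithm labels every pair. Otherwise it uses batch fractions $t_j=A/\mu_{j+1}^2$ for $j<K$, and $t_K=1-\sum_{j<K}t_j$.

Let $z_j=\ell+3+K-j$. The algorithm draws the following independent uniform samples from $U$, with replacement:

- $S_0$, of size $\lceil pN\rceil$;
- $S_j$ for $1\le j<K$, of size $\lceil C_1Nz_j/(u\mu_{j+1}^2)\rceil$;
- $S'_j$ for $2\le j\le K$, of size $\lceil Nz/(u\mu_j)\rceil$.

Write $y(x)$ for the label of $x$. A rough estimate of the miss budget is $\hat w=\frac{\varepsilon N}{2|S_0|}\sum_{x\in S_0}y(x)$.

### 6.2 Policies and Their Costs

A *policy* $\pi$ is a distribution on $\mathcal H$. We write $\pi(x)=\Pr_{H\sim\pi}[x\in H]$ and identify a set $H$ with its point mass. For $V\subseteq U$ let

$$\mathrm{size}_V(\pi)=\sum_{x\in V}\pi(x),\qquad \mathrm{miss}_V(\pi)=\sum_{x\in V\cap Y}(1-\pi(x)).$$

We omit $V$ when $V=U$. Our objective charges a policy for its size and for repairing its shortfall:

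$$J(\pi)=\frac{\mathrm{size}(\pi)}N+\frac{(\mathrm{miss}(\pi)-w)_+}{\hat w}.$$

Let $\pi^*$ minimize $J$. Its value satisfies $J^*\le\mathrm{OPT}/N\le1$.

Round $j$ uses a policy $\pi_j$. It selects each pair $x$ of batch $j$ independently with probability $q_j(x)=\mu_j+(1-\mu_j)\pi_j(x)$, and labels the selected set $B_j$. For $j<K$ we estimate $\mathrm{miss}(\pi)-w$ by

$$G_j(\pi)=\frac N{|S_j|}\sum_{x\in S_j}y(x)(T-\pi_j(x))+\sum_{x\in B_j}y(x)\frac{\pi_j(x)-\pi(x)}{t_jq_j(x)}, \tag{2}$$

and we set $\hat J_j(\pi)=\mathrm{size}(\pi)/N+G_j(\pi)_+/\hat w$.

The second sum in (2) is noisy if $\pi$ accepts many positives that $\pi_j$ rarely labels. The next lemma chooses $\pi_j$ so that this happens for no surviving policy.

**Lemma 6.2.** *Suppose $u\le2w$ and $0<\mu\le1$, and let $\psi_\mu(a)=\frac{1-a}{\mu+(1-\mu)a}$. Let $P$ be a nonempty compact convex set of policies, each with $\mathrm{miss}(\pi)\le3w$. From $\lceil Nz/(u\mu)\rceil$ labeled uniform samples independent of $P$, one can find $\bar\pi\in P$ such that, with probability at least $1-6|\mathcal H|e^{-z}$,*

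$$\sum_{x\in Y}\pi(x)\,\psi_\mu(\bar\pi(x))\le44w\quad\text{for all }\pi\in P. \tag{3}$$

### 6.3 Final Algorithm

> **Algorithm 1.**
> 1. Put each pair independently in batch $j$ with probability $t_j$. Let $P_1$ be the set of all policies, and let $\pi_1=U$.
> 2. In round 1, label $B_1$ and all the samples of Section 6.1. If $\hat w<u/3$, label every pair in round 2 and stop.
> 3. For $j=2,\dots,K$:
>    - Let $M_{j-1}=\min_{P_{j-1}}\hat J_{j-1}$ and $P_j=\{\pi\in P_{j-1}:\hat J_{j-1}(\pi)\le M_{j-1}+\mu_j/2\}$.
>    - Obtain $\pi_j$ by the procedure of Lemma 6.2, using $P_j$, $\mu_j$ and $S'_j$.
>    - Label $B_j$ in round $j$.
> 4. Also in round $K$, label each pair of $U$ independently with probability $\xi$, clipped to $[0,1]$, where
> $$\xi=M_{K-1}+\sum_{j=1}^Kt_j\Big(\mu_j-\frac{\mathrm{size}(\pi_j)}N\Big)+9p.$$

Appendix A.4 defines a *good event* of probability at least $1-\delta$.

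**Lemma 6.3.** *On the good event, if the algorithm passes Step 2, then $J(\pi_j)\le J^*+\mu_j$ and $\mathrm{miss}(\pi_j)\le3w$ for all $j$, and $|M_{K-1}-J^*|\le p/5$.*

## 7 Consequences and Extensions

**Linear-Size Joins.** It is observed in [1] that a join with linear output size can have linear cost when a few features determine it. This fails if the features are only known to meet the target.

**Corollary 7.1.** *Fix $T$, $\delta$ and $s\le f$, and let $|\mathtt L|=|\mathtt R|=n$. Among instances with $|Y|\ge n$ and $\mathrm{OPT}\le3n$, the best worst-case cost that a valid algorithm can ensure with probability $1-\delta$ is $\Theta(n^{5/3})$. Three rounds suffice.*

*Proof.* Take $u=\varepsilon n$ in Theorems 4.1 and 3.1. ∎

**Tuning Thresholds.** Suppose only the thresholds of a conjunction of $r$ features are unknown, where $C\le r\le u$, and assume (1). By Theorem 5.1 and Lemma 5.2(a), every valid two-round method has worst-case overhead $\Omega((r/u)^{1/3})$. No change to FDJ's adjusted target, sample size or sampling distribution avoids this. With more rounds, Theorem 6.1 gives $O(\sqrt{r\ln N/u}+(\ell/u)^{1/3})$. For $r\approx u^{1/3}$, fixed $\delta$ and polynomial $N$, the two bounds are $\Omega(u^{-2/9})$ and $O(u^{-1/3}\sqrt{\ln u})$.

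**Relaxed Precision.** Suppose an algorithm may return unlabeled pairs, and meets both the recall target and a precision target $T_P>0$ with probability $1-\delta$. Labeling its output gives a valid algorithm in our sense. With probability $1-\delta$, this adds at most $|Y|/T_P$ calls. The instance of Theorem 4.1 with $u=\varepsilon n$ has $|Y|\le6n$. Hence the $\Omega(n^{5/3})$ bound holds for every fixed $T_P$, with probability at least $0.4$.

## 8 Related Work

**Semantic Joins and Cascades.** The problem and the class of filters come from [1]. SUPG [2] and BARGAIN [3] tune proxy thresholds from samples, and [3] proves a negative result for recall targets when positives are few. ACTIS [4] labels sequentially and stops when the estimated savings no longer justify more labels. Kim et al. [5] bound the calls of a deployed cascade from below, excluding the calls spent on learning. To our knowledge, none of these gives a minimax rate for total cost or a tradeoff with rounds.

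**Certifying Recall.** The closest lower bound is that of Anthony and Salehzadeh Nobari [6]. They show that auditing a fixed filter requires, in our notation, on the order of $N/u$ labels when the filter rejects most pairs and misses no positives. That rate is optimal in their regime. Theorem 4.1 shows that the worst case is of order $N/u^{1/3}$. Lewis et al. [7] study the tradeoff between sample size and overshooting a recall target in document review. Active covering [8] studies the excess cost of finding all positives under geometric assumptions.

**Batched and Constrained Bandits.** Our techniques owe much to this literature. The exponent $1-e_k$ and its schedule appear for batched bandits in Perchet et al. [9]. Gao et al. [10] handle adaptive batch sizes through the first round that crosses the schedule, a device that we apply to each block. Their bounds concern expected regret, whereas we need a cost bound that holds with constant probability under an unknown recall requirement.

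Algorithm 1 follows policy elimination [11] and its variants for resource constraints [12, 13]. The additions here are errors that scale with the miss budget, certification of the constraint, and the treatment of a finite table in few rounds. Lemma 5.2(b) adapts the standard shattering construction for sparse formulas [14].

## 9 Conclusion

For given features and polynomially related parameters, we determined the worst-case cost of guaranteed recall relative to the best featurized decomposition. The bounds match up to constants for any fixed $k\ge3$ and for unlimited rounds, and nearly match for $k=2$. More rounds reduce the cost of finding a filter, but they do not reduce the worst-case cost of certifying it.

Instances with a comfortable recall margin can be much cheaper. The lower bounds also leave room for savings from better features or from prompts that judge many pairs at once. Algorithm 1 establishes what is achievable in LLM calls: its constants are large, it works with the whole family $\mathcal H$, and we have not evaluated it experimentally.

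## A Proofs

Sections A.1–A.3 prove the lower bounds, A.4–A.7 analyze the algorithm, and A.8 combines them.

### A.1 Proof of Theorem 4.1

**Construction.** Let $v=2u$ and $p=c_0\min\{1,(\ell/u)^{1/3}\}$, where $c_0\le1/16$ is a small constant. We choose $C_0$ after $c_0$, so $p^2v\ge c_0^2u^{1/3}$ is as large as needed.

The core $H$ consists of $n_0=\lceil Tv(1+p)/\varepsilon\rceil\le3u/\varepsilon$ positive pairs. Thus $w\ge\varepsilon n_0\ge u$. Call the other $N_1\ge N/2$ pairs the *field*, and let $\rho=v/N_1$. Field labels are independent, with mean $\rho$ under $\mathbb P_0$ and mean $(1+16p)\rho\le1/2$ under $\mathbb P_1$.

If the field has $Z$ positives, the target requires $T(n_0+Z)=n_0+D$ positives, where $D=TZ-\varepsilon n_0$. By the choice of $n_0$,

$$T\big(Z-(1+p)v\big)-1\le D\le T\big(Z-(1+p)v\big). \tag{4}$$

Let $Q=\lfloor pN_1\rfloor$. Let $E$ be the event that the algorithm labels at most $Q$ field pairs and finds at most $2pv$ field positives.

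**$E$ is unlikely under $\mathbb P_1$.** By Chernoff's bound, $Z\ge(1+8p)v$ except with probability $e^{-p^2v}$. In that case (4) gives $D\ge3.5pv-1>2pv$, so $E$ implies failure. Validity gives

$$\mathbb P_1(E)\le\beta:=\delta+e^{-p^2v}\le0.11.$$

**$E$ is unlikely under $\mathbb P_0$.** Reveal labels one at a time, and stop if a $(Q+1)$-st field label is requested. The stopped transcript determines $E$. Write $\mathrm{kl}$ for binary relative entropy, and recall that $\mathrm{kl}(x\|x')\le(x-x')^2/(x'(1-x'))$. By the chain rule, the relative entropy of the transcript under $\mathbb P_0$ with respect to $\mathbb P_1$ is at most

$$Q\cdot\mathrm{kl}\big(\rho\,\|\,(1+16p)\rho\big)\le512p^3v\le1024\,c_0\min\{\ell,p^2v\}.$$

Suppose $\mathbb P_0(E)\ge0.3$. By data processing, the same relative entropy is at least $\mathrm{kl}(0.3\|\beta)$. The ratio $\mathrm{kl}(0.3\|\beta)/\ln(1/\beta)$ is continuous and positive on $(0,0.11]$ and tends to $0.3$ at $0$. It is therefore at least an absolute constant. Also $\ln(1/\beta)\ge\frac12\min\{\ell,p^2v\}$. For small $c_0$ this is a contradiction, so $\mathbb P_0(E)<0.3$.

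**Cost.** Under $\mathbb P_0$, with probability at least $0.95$, we have $|Z-v|\le pv$ and the first $Q$ field labels (or all of them, if fewer) include at most $2pv$ positives. Then $-2pv-1\le D\le0$ by (4), so $H$ meets the target.

With probability at least $0.95-0.3-0.1=0.55$, the algorithm also succeeds and $E$ fails. It has then labeled at least $n_0+D$ positives and at least $Q-2pv$ negatives. Its cost is at least

$$n_0+Q-4pv-1\ge n_0+pN/4.$$

Averaging over $Y$ gives the required instance. ∎

### A.2 Proof of Theorem 5.1

**Construction.** Each block has $m=\lfloor N/(20g)\rfloor$ pairs, so $N/40\le gm\le N/20$. The reservoir has $9gm$ pairs. Call the blocks and reservoir together the *field*. The core has $n_0=\lceil(10T-4)u/\varepsilon\rceil\le N/2$ pairs, all positive, so $w\ge u$. The padding is negative. Put

$$\rho=\frac u{gm}\le\frac14,\qquad a=\rho m=\frac ug\ge1,\qquad R=a^{1-e_k}\ge\sqrt a.$$

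For finite $k$, let $\tau_j=R^{2-2^{1-j}}$ for $0\le j\le k$. Then $\tau_0=1$, $\tau_k=a$ and $\tau_j=R\sqrt{\tau_{j-1}}$. Set $m_j=\tau_j/(2\rho)$ and $\Delta_j=1/(8\kappa\sqrt{\tau_{j-1}})$.

For $k=\infty$, set $m_0=m$, $m_1=m/2$ and $\Delta_1=1/(16\sqrt a)$.

In both cases $m_\kappa=m/2$, and for $1\le j\le\kappa$,

$$\Delta_j\le\frac18,\qquad 2\rho\Delta_j^2m_{j-1}\le\frac1{64\kappa^2},\qquad \rho\Delta_jm_j\ge\frac R{32\kappa}. \tag{5}$$

Each block independently receives a *type*. It is neutral with probability $1/2$, and is each of $(j,+)$ and $(j,-)$, for $j\le\kappa$, with probability $1/(4\kappa)$. Given the types, field labels are independent. Their mean is $\rho(1\pm\Delta_j)$ in a block of type $(j,\pm)$, and $\rho$ elsewhere.

By exchangeability, we may generate the labels of each block as a stream of $m$ entries. The $t$-th pair labeled in that block receives the $t$-th entry. At the end, the unused entries go to the unlabeled pairs.

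**Many blocks are ambiguous.** Call a block *ambiguous* if, for every $j\le\kappa$ and $t\le m_{j-1}$, both $(j,+)$ and $(j,-)$ have posterior probability at least $1/(32\kappa)$ given its first $t$ entries.

Condition on the block being neutral. Let $L_\vartheta(t)$ be the likelihood ratio of type $\vartheta$ to the neutral type, and let $\bar L(t)$ be its average under the prior. These are nonnegative martingales of mean 1. By Ville's inequality, $\bar L$ reaches 4 with probability at most $1/4$.

For $\vartheta=(j,\pm)$ and $t\le m_{j-1}$, (5) gives

$$\mathbb E(L_\vartheta(t)-1)^2\le(1+2\rho\Delta_j^2)^t-1\le\frac1{32\kappa^2}.$$

By Doob's maximal inequality, $L_\vartheta$ falls to $1/2$ in this range with probability at most $1/(8\kappa^2)$. The union over the $2\kappa$ types has probability at most $1/4$.

Outside these events, each relevant posterior $L_\vartheta/(4\kappa\bar L)$ is at least $1/(32\kappa)$. Removing the conditioning, each block is ambiguous with probability at least $1/4$, independently of the others. With probability at least $0.99$, at least $g/8$ blocks are ambiguous.

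**Many decisions are wrong.** Fix the algorithm's coins. For finite $k$, let $j_i$ be the first round $j$ after which block $i$ has more than $m_j$ labeled pairs, and call $(j_i,-)$ its *bad type*. If there is no such round, let $j_i=k$ and let the bad type be $(k,+)$.

Let $\mathcal F_j$ be the transcript before round $j$. It determines the requests of round $j$. It therefore determines which blocks have $j_i=j$, and their bad types.

For $k=\infty$, let $j_i=1$ and let $\mathcal F_1$ be the entire transcript. The bad type is $(1,-)$ if more than $m/2$ pairs of the block were labeled, and $(1,+)$ otherwise.

In both cases $\mathcal F_{j_i}$ contains at most $m_{j_i-1}$ labels from block $i$. Let $I_i$ indicate that block $i$ has its bad type, and let $\nu_i$ be the posterior probability of this given $\mathcal F_{j_i}$. For ambiguous blocks, $\nu_i\ge1/(32\kappa)$.

The likelihood of a transcript factors over blocks, so the types are independent given $\mathcal F_j$. Thus $X_j=\sum_{i:j_i=j}(I_i-\nu_i)$ satisfies $\mathbb EX_j^2\le\mathbb E|\{i:j_i=j\}|$. By Cauchy–Schwarz, $\mathbb E|\sum_jX_j|\le\sqrt{\kappa g}$. By Markov's inequality and the previous step, with probability at least $0.98$,

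$$\sum_iI_i\ge\frac g{256\kappa}-100\sqrt{\kappa g}\ge\frac g{512\kappa}.$$

Let $Q_i$ be the number of pairs labeled in block $i$, and let $\Delta(i)$ be the gap of its type. Define the *loss*

$$\Lambda=\sum_{i\text{ of sign }+}\rho\Delta(i)(m-Q_i)+\sum_{i\text{ of sign }-}\rho\Delta(i)Q_i.$$

All terms are nonnegative. By (5), a block that has its bad type contributes at least $R/(32\kappa)$. Hence, with probability at least $0.98$,

$$\Lambda\ge\frac{gR}{2^{14}\kappa^2}. \tag{6}$$

**Loss becomes cost.** Let $Z$ be the number of field positives. Given the types, its mean lies within $u/8$ of $10u$, and its variance is at most $11u$. With probability at least $0.99$, we have $|Z-10u|\le u/2$, the blocks hold at most $2u$ positives, and the reservoir holds at least $8u$.

On this event, $D=\lceil T(n_0+Z)\rceil-n_0$ lies in $[3u,5u]$. Let $H$ consist of the core, all blocks of sign $+$, and the shortest reservoir prefix that brings its number of field positives to exactly $D$. Then $H$ is a selection that meets the target.

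Let $\Gamma=\sum_{i\text{ of sign }+}\rho\Delta(i)m$. Suppose the algorithm labels $Q_F$ field pairs, of which $X$ are positive, and $Q_C$ core pairs. Except on a further event of probability at most $0.02$,

$$D\ge\rho(|H|-n_0)+\Gamma-C\sqrt u,\qquad X\le\rho Q_F+\Gamma-\Lambda+C\sqrt u.$$

The first inequality follows from Chebyshev's inequality for the blocks and Kolmogorov's maximal inequality for the reservoir prefixes. For the second, condition on the types. Then $\rho Q_F+\Gamma-\Lambda$ is the sum of the means of the requested field labels, and $X$ minus this sum is the final value of a martingale with variance at most $11u$.

With probability at least $0.9$ the algorithm succeeds, which means $Q_C+X\ge n_0+D$. Combining the three inequalities gives

$$\rho\,(Q_F-|H|+n_0)\ge\Lambda+(n_0-Q_C)-2C\sqrt u.$$

Since $\rho\le1$ and $Q_C\le n_0$,

$$Q_F+Q_C-|H|\ge(\Lambda-2C\sqrt u)/\rho.$$

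We have $gR\ge\sqrt{gu}\ge\sqrt{C_0}\,\kappa^2\sqrt u$. So for large $C_0$, (6) makes the right side at least

$$\frac{gR}{2^{15}\kappa^2\rho}=\frac{a^{-e_k}gm}{2^{15}\kappa^2}\ge c\,\kappa^{-2}(g/u)^{e_k}N.$$

All the events hold together with probability at least $0.85$. Averaging over the types and $Y$ gives the required instance. ∎

### A.3 Proof of Lemma 5.2

(a) Give each block a feature that is 1 on that block and 0 elsewhere. Its threshold decides whether the block is kept. The last feature is 0 on the core and blocks, $i$ on the $i$-th reservoir pair, and $N+1$ on the padding. Its threshold chooses the prefix.

(b) Let $g_0=\max\{1,\lfloor s/2\rfloor\}$ and $h=\lfloor\log_2(f/2)\rfloor$. Split the blocks into $g_0$ groups of at most $h$, and number the blocks within each group.

For $I\subseteq\{1,\dots,h\}$, let $\phi_I$ be 0 on the core and on every block whose number is in $I$. Let it be $i$ on the $i$-th reservoir pair and $N+1$ elsewhere. For each group $j$, let $\chi_j$ be 0 on the blocks of the other groups and 1 elsewhere. The formula

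$$\bigwedge_{j=1}^{g_0}\big(\chi_j(x)\le0\ \vee\ \phi_{I_j}(x)\le\theta\big)$$

accepts exactly the core, the blocks numbered by $I_j$ in each group $j$, and the first $\theta$ reservoir pairs. There are $g_0+2^h\le f$ features. If $g_0=1$, the first predicate is never true and can be dropped. So the formula has at most $s$ predicates. ∎

### A.4 The Schedule and the Good Event

Assume $p<1$. Both schedules satisfy $1=\mu_1\ge\dots\ge\mu_K=p$, $A\le p^2$, $t_K\ge1/2$, and

$$\sum_jt_j\mu_j=O(p),\qquad\sum_j\frac1{\mu_j}=O(1/p),\qquad\sum_{j<K}\frac{z_j}{\mu_{j+1}^2}=O(\ell/p^2). \tag{7}$$

For $k=\infty$ these follow from geometric sums and $p^2\ge3A$. For finite $k$, the inequality $p\ge A^{e_k}$ gives $\mu_k=p$, and $p^2\ge2kA$ gives $\sum_{j<K}t_j\le1/2$. Moreover $\mu_{j+1}^2\ge(A/p)\mu_j$, so $t_j\mu_j\le p$.

**Concentration.** We use a standard Freedman-type inequality. Let $X_t$ be adapted with $|X_t|\le1/\theta$, and let $\mathbb E_t$ denote expectation given the past before step $t$. With probability at least $1-2e^{-z}$,

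$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\theta\sum_t\mathbb E_tX_t^2+z/\theta. \tag{8}$$

Indeed, $e^x\le1+x+x^2$ for $|x|\le1$. So $\exp\big(\pm\theta\sum(X_t-\mathbb E_tX_t)-\theta^2\sum\mathbb E_tX_t^2\big)$ is a supermartingale, and Markov's inequality applies. If $0\le X_t\le B$ and $0<\alpha\le1$, taking $\theta=\alpha/B$ gives

$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\alpha\sum_t\mathbb E_tX_t+Bz/\alpha. \tag{9}$$

The *good event* is that every application of (8) or (9) in A.4–A.7 holds. There are at most $6K|\mathcal H|+5$ applications with parameter $z$, and one with each parameter $z_j$ for $j<K$. Their total failure probability is at most $0.22\delta+0.06\delta<\delta$.

**The budget estimate.** Apply (9) to $S_0$ with $\alpha=1/4$. Since $z/p\le pu/C_1$, we obtain $|2\hat w-w|\le w/4+u/50$. Hence $w\ge u$ implies $\hat w\ge u/3$. Conversely, $\hat w\ge u/3$ implies

$$u\le2w,\qquad w/3\le\hat w\le w. \tag{10}$$

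From now on, assume that the algorithm passes Step 2. Then (10) holds, $z/p\le pw$, and $\mathrm{miss}(\pi)\le(1+J(\pi))w$ for every policy $\pi$.

**The remaining pairs.** Let $U_j$ be the union of batches $j,\dots,K$, and let $\omega_j=t_j+\dots+t_K\ge1/2$. Each pair lies in $U_j$ independently with probability $\omega_j$. Apply (9) with $\alpha=\eta p$ to $\mathrm{miss}_{U_j}(H)$ and $\mathrm{size}_{U_j}(H)$ for every $H\in\mathcal H$. Here $z/\alpha\le\eta pw/2$. Averaging over $H\sim\pi$ gives, for all policies simultaneously,

$$\Big|\frac{\mathrm{miss}_{U_j}(\pi)}{\omega_j}-\mathrm{miss}(\pi)\Big|\le\eta p\,(\mathrm{miss}(\pi)+w),\qquad\frac{\mathrm{size}_{U_j}(\pi)}{\omega_j}\le\mathrm{size}(\pi)+pN. \tag{11}$$

### A.5 Proof of Lemma 6.2

Let $x_1,\dots,x_m$ be the samples and $y_t$ their labels. We run exponential weights with projections onto $P$. The *projection* of a distribution $\sigma$ is the minimizer $\sigma'$ of $\mathrm{KL}(\cdot\|\sigma)$ over $P$. When this minimum is finite, $\mathrm{KL}(\pi\|\sigma')\le\mathrm{KL}(\pi\|\sigma)$ for all $\pi\in P$ [15].

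Let $\sigma_1$ be the projection of the uniform distribution, so $\mathrm{KL}(\pi\|\sigma_1)\le\ln|\mathcal H|\le z$ on $P$. Put $a_t=\sigma_t(x_t)$ and

$$\gamma_t(H)=y_t\,\frac{\mathbf 1[x_t\in H]-a_t}{\mu+(1-\mu)a_t}.$$

Let $\sigma_{t+1}$ be the projection of the distribution obtained by reweighting $\sigma_t$ by $e^{\mu\gamma_t}$. Output $\bar\pi=\frac1m\sum_{t\le m}\sigma_t\in P$.

The denominator of $\gamma_t$ is at least $\max\{\mu,a_t\}$. Hence $|\mu\gamma_t|\le1$, $\mathbb E_{\sigma_t}\gamma_t=0$ and $\mathbb E_{\sigma_t}\gamma_t^2\le y_t(1-a_t)/\mu$. It follows that $\ln\mathbb E_{\sigma_t}e^{\mu\gamma_t}\le\mu y_t(1-a_t)$. So for $\pi\in P$,

$$\mathrm{KL}(\pi\|\sigma_{t+1})\le\mathrm{KL}(\pi\|\sigma_t)-\mu\,\mathbb E_\pi\gamma_t+\mu y_t(1-a_t).$$

Also $\mathbb E_\pi\gamma_t\ge y_t\pi(x_t)\psi_\mu(a_t)-y_t(1-\pi(x_t))$. Summing over $t$ gives

$$\sum_ty_t\pi(x_t)\psi_\mu(a_t)\le\frac z\mu+\sum_ty_t(1-a_t)+\sum_ty_t(1-\pi(x_t)). \tag{12}$$

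We apply (9) to the three sums. For the two that involve $\pi$, we apply it to each $H\in\mathcal H$ and average. This makes $2|\mathcal H|+1$ applications.

With $\alpha=1$, each sum on the right of (12) is at most $6wm/N+z$. With $\alpha=1/2$ and $B=1/\mu$, the left side is at least

$$\frac1{2N}\sum_t\sum_{x\in Y}\pi(x)\psi_\mu(\sigma_t(x))-\frac{2z}\mu\ \ge\ \frac m{2N}\sum_{x\in Y}\pi(x)\psi_\mu(\bar\pi(x))-\frac{2z}\mu,$$

because $\psi_\mu$ is convex. The sum in (3) is therefore at most

$$24w+\frac{10zN}{\mu m}\le24w+10u\le44w.\qquad∎$$

### A.6 Proof of Lemma 6.3

We show by induction on $j$ that:

- $\pi^*\in P_j$;
- $J(\pi_j)\le J^*+\mu_j$ and $\mathrm{miss}(\pi_j)\le3w$;
- (3) holds with $P=P_j$, $\bar\pi=\pi_j$ and $\mu=\mu_j$.

For $j=1$ these hold because $J(U)=1$, $\mathrm{miss}(U)=0$ and $\psi_1(1)=0$. Assume they hold for some $j<K$, and write $\mu'=\mu_{j+1}$.

**The first term of (2).** The sample $S_j$ is independent of $\pi_j$, so this term has conditional mean $\mathrm{miss}(\pi_j)-w$. Since $(T-\pi_j(x))^2\le1-\pi_j(x)+\varepsilon$, the second moments of its summands total at most $4wN/|S_j|$. Apply (8) with parameter $z_j$ and $\theta=\eta\mu'|S_j|/N$. The error is at most

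$$4\eta\mu'w+\frac{\mu'u}{\eta C_1}\le5\eta\mu'w.$$

**The second term of (2).** Condition on the samples and the earlier batches, which determine $U_j$ and $\pi_j$. Each $x\in U_j$ then lies in $B_j$ independently with probability $t_jq_j(x)/\omega_j$. For a fixed $H\in\mathcal H$, the term has mean

$$\big(\mathrm{miss}_{U_j}(H)-\mathrm{miss}_{U_j}(\pi_j)\big)/\omega_j.$$

Its summands are bounded by $1/(t_j\mu_j)$ in absolute value. Their second moments total at most $2W(H)/t_j$, where

$$W(H)=\sum_{x\in Y}\frac{(\pi_j(x)-\mathbf 1[x\in H])^2}{q_j(x)}\le\mathrm{miss}(H)+\sum_{x\in Y\cap H}\psi_{\mu_j}(\pi_j(x)).$$

By (8) with $\theta=\eta t_j\mu'$, the deviation from the mean is at most $2\eta\mu'W(H)+\eta\mu'w$. Average over $H\sim\pi$ for $\pi\in P_j$ and use (3). The deviation for $\pi$ is at most $\eta\mu'(2\,\mathrm{miss}(\pi)+89w)$.

By (11), the mean for $\pi$ differs from $\mathrm{miss}(\pi)-\mathrm{miss}(\pi_j)$ by at most $\eta\mu'(\mathrm{miss}(\pi)+5w)$.

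**Elimination.** Adding the three errors, $G_j(\pi)$ differs from $\mathrm{miss}(\pi)-w$ by at most

$$\eta\mu'(3\,\mathrm{miss}(\pi)+99w)\le102\,\eta\mu'(1+J(\pi))w.$$

By (10) and the choice of $\eta$,

$$|\hat J_j(\pi)-J(\pi)|\le\frac{\mu'}{10}(1+J(\pi))\quad\text{for all }\pi\in P_j.$$

Since $J^*\le1$, this gives $\hat J_j(\pi^*)\le J^*+\mu'/5$, and $\hat J_j\ge J^*-\mu'/5$ on $P_j$. Hence $|M_j-J^*|\le\mu'/5$ and $\pi^*\in P_{j+1}$.

If $\pi\in P_j$ has $J(\pi)>J^*+\mu'$, then $\hat J_j(\pi)>J^*+0.7\mu'\ge M_j+\mu'/2$, so $\pi$ is eliminated. Every policy in $P_{j+1}$ therefore has $J(\pi)\le J^*+\mu'\le2$, and so $\mathrm{miss}(\pi)\le3w$.

The set $P_{j+1}$ is compact and convex because $\hat J_j$ is continuous and convex. It is independent of $S'_{j+1}$. Lemma 6.2 now gives (3) for $j+1$, which completes the induction. The case $j=K-1$ gives the bound on $M_{K-1}$. ∎

### A.7 Proof of Theorem 6.1

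If $\ell>u$, the cost bound is trivial. Otherwise

$$p=O\big((\ln|\mathcal H|/u)^{e_k}+(\ell/u)^{1/3}\big),$$

because $e_k\ge1/3$ and, for $k=\infty$, $\sqrt{\ln(100\bar K)/u}=O(u^{-1/3})$. It suffices to prove validity and a cost of $\mathrm{OPT}+O(pN)$. Both are immediate if $p\ge1$.

Assume $p<1$ and work on the good event. If the algorithm stops in Step 2, it misses nothing. In that case $w<u$, so no cost bound is required. Suppose it passes Step 2.

**Recall.** Let $\zeta=\sum_jt_j(\mathrm{miss}(\pi_j)-w)_+/w$, so $0\le\zeta\le2$. By $\hat w\le w$ and Lemma 6.3,

$$\zeta\le\sum_jt_j\Big(J^*+\mu_j-\frac{\mathrm{size}(\pi_j)}N\Big)\le\xi-8p.$$

In particular $\xi\ge8p$. Reveal the batches in order. For each $j$ and each $x\in U_j\cap Y$, consider the indicator that $x$ falls in batch $j$ but not in $B_j$. By (11), the conditional means of these indicators total at most

$$\sum_j\frac{t_j}{\omega_j}\mathrm{miss}_{U_j}(\pi_j)\le(1+\zeta+p)w.$$

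By (9) with $\alpha=p$, the sets $B_j$ together omit at most $(1+\zeta+6p)w\le(1+\xi-2p)w$ positives.

If $\xi\ge1$, Step 4 finds all of them. Otherwise, note that

$$(1-\xi)(1+\xi-2p)=1-2p-\xi(\xi-2p)\le1-2p.$$

Another use of (9) with $\alpha=p$ shows that at most $(1+p)(1-2p)w+pw\le w$ positives remain after Step 4. So the algorithm is valid.

**Cost.** By (7), $A\le p^2$ and $\ell/u\le p^3$, the samples of Section 6.1 contain $O(pN)$ pairs.

Since $q_j\le\pi_j+\mu_j$, (11) bounds the conditional mean of $|B_j|$ by $t_j(\mathrm{size}(\pi_j)+pN+2\mu_jN)$. Applying (9) with $\alpha=p$ over all batches, and using (7), gives

$$\sum_j|B_j|\le\sum_jt_j\,\mathrm{size}(\pi_j)+O(pN).$$

By (9) again, Step 4 labels at most $\xi N+2pN$ pairs. When we add these bounds and substitute the definition of $\xi$, the size terms cancel. Therefore

$$\mathrm{cost}\le M_{K-1}N+O(pN)\le J^*N+O(pN)\le\mathrm{OPT}+O(pN).\qquad∎$$

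### A.8 Proof of Theorem 3.1

**Upper bound.** A predicate accepts one of at most $f(N+1)$ sets. A CNF with at most $s$ predicates can be written as a string of exactly $s$ predicates separated by $\wedge$ or $\vee$. So $|\mathcal H_s|\le(2f(N+1))^s$, and $\ln|\mathcal H_s|=O(s\ln u)$. We apply Theorem 6.1 and consider three cases.

- If $f\ge u^{1/b}$ or $s\ge u^{1/8}$, then $\ln u=O(\ln2f)$, which gives the stated bound.
- If $s<u^{1/8}$ and $k\ge3$, then $e_k\ge3/7$. Hence $(s\ln u/u)^{e_k}=O(u^{-1/3})$, and the certification term absorbs it.
- In the remaining case $k=2$, and replacing $\ln2f$ by $\ln u$ costs a factor $O(\ln^{1/3}u)$.

Labeling every pair shows that $\mathcal O_k\le1$.

**Lower bound.** The bounds of Theorems 4.1 and 5.1 hold with probability at least $1/2>\delta$, so they apply to Definition 2.1. Theorem 4.1 gives $\mathcal O_k\ge c\min\{1,(\ell/u)^{1/3}\}$.

If $u$ or $s\ln2f$ is below a sufficiently large constant depending on $k$, then $\min\{1,(s\ln(2f)/u)^{e_k}\}=O(u^{-1/3})$, and this bound suffices. Otherwise $f\ge4$, and we take

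$$g=\min\big\{\lfloor u\rfloor,\ \max\{1,\lfloor s/2\rfloor\}\cdot\lfloor\log_2(f/2)\rfloor\big\}.$$

Then $g\ge C_0\kappa^4$ and $g\ge c\min\{u,s\ln2f\}$. Theorem 5.1 and Lemma 5.2(b) give

$$\mathcal O_k=\Omega\big(\min\{1,(s\ln(2f)/u)^{e_k}\}\big).$$

The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
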